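# A Short Proof of the Estimation Error Theorem for Gaussian Classification with a Fixed Spline Sieve

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schmid and O'Sullivan described the error made when spline estimates of two power spectral densities are substituted into a Gaussian loglikelihood ratio. We give a short, self-contained proof of their theorem in corrected form. The mesh is fixed, and the best spline approximations are assumed to be unique, interior and nondegenerate, as in White's theory of misspecified models. The corrections are necessary: the printed chi-square law omits a cross term, and one of the two means omits a factor 1/2. The proof rests on the analyticity of the score. Cauchy's formula and one inequality then give consistency, the rate of convergence and all moment bounds at once.

**Keywords:** Classification, maximum likelihood, misspecified models, sieves, Toeplitz matrices.

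## 1. INTRODUCTION

A classifier built from training data uses estimated likelihoods in place of true ones. For stationary Gaussian data and a spline sieve, Schmid and O'Sullivan [9] split the resulting error into an approximation part and an estimation part. Their Theorem 1 gives the asymptotic law and mean of the estimation part for a fixed mesh. For its proof they refer to two dissertations [7,8], which we have not consulted, and to extensions of results of Wilks [14] and White [12].

The usual route to such a theorem has several stages. A uniform law of large numbers gives consistency, and a local argument then gives asymptotic normality. For misspecified Gaussian time series, see Dahlhaus and Wefelmeyer [3] and the account in [6]. Statements about means require a further stage, such as the large deviation inequalities of Yoshida [16]. The closest result on the limit law is due to Hansen [5], who found the joint limit of in-sample and out-of-sample fit for general criterion functions. The limiting mean is the trace in Takeuchi's criterion [11]. We claim no novelty for the form of these limits.

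Here one pathwise inequality, (7) below, replaces the consistency, rate and large deviation arguments. The inequality is familiar from perturbation theory in optimization [1]. It is effective because the covariance matrix is linear in the spline coefficients. The score is therefore holomorphic, and its supremum is bounded by an average of Gaussian quadratic forms. This is an analytic version of the customary use of Sobolev's inequality. No theorem on likelihood or Toeplitz asymptotics is quoted, and the laws of large numbers assumed in [9] are not needed as hypotheses.

The theorem of [9] cannot be proved exactly as printed. Under White's conditions, its part (ii) holds, and so does part (iii) when the Gaussian term is nonzero. Part (i) holds after averaging over the test vector, but fails without that averaging. Part (iv) has the wrong constant. We prove a corrected form of all four parts and show that the printed forms fail where stated.

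Section 2 fixes the model. Section 3 states the theorem and proves it for a compact coefficient set, which is White's setting. Section 4 removes compactness. Section 5 compares the result with the printed statement, and Section 6 is a summary.

## 2. PROBLEM STATEMENT

Let $f_S,f_T$ be continuous positive functions on $[-\frac12,\frac12]$. Integrals without limits are over this interval. For a bounded function $u$, put $u_m=\int u(\lambda)e^{-2\pi im\lambda}d\lambda$ and $K(u)=(u_{j-k})_{j,k=1}^n$. The identity $x^\dagger K(u)x=\int u\,|\sum_k x_ke^{2\pi ik\lambda}|^2$ and its polarized form give

$$\|K(u)\|\le\|u\|_\infty,\qquad \|K(u)^{-1}\|\le \frac1{\inf\operatorname{Re}u}\quad\text{if }\inf\operatorname{Re}u>0. \tag{1}$$

A *sample from* $g$ is a zero-mean circular complex Gaussian vector with covariance $K(g)$. The training vectors $S,T$ are samples from $f_S,f_T$. We work under hypothesis $H_1$, so the test vector $R$ is a sample from $f_S$. The three vectors are independent.

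### 2.1. Spline sieve

Fix the mesh, and let $\psi=(\psi_1,\dots,\psi_Q)^\top$ be the B-splines. We use only that they are nonnegative, linearly independent piecewise polynomials whose sum is bounded away from zero. Values at the knots are ignored. Put

$$h_a=a^\top\psi,\qquad \mathcal C=[0,\infty)^Q\setminus\{0\},\qquad \mathcal C_+=\{a\in\mathcal C:\inf h_a>0\}.$$

The loglikelihood is

$$l(x;a)=-x^\dagger K(h_a)^{-1}x-\log\det K(h_a).$$

The coefficient set $A$ is either a compact subset of $\mathcal C_+$ or all of $\mathcal C$. The restricted maximum likelihood estimates $\hat a_1,\hat a_2$ are measurable maximizers of $l(S;\cdot)$ and $l(T;\cdot)$ over $A$. Their existence is part of the definition of a sieve in [9].

### 2.2. Best approximations

For $a\in\mathcal C_+$, let $\ell(g,a)=-\int(g/h_a+\log h_a)$. Its gradient, its Hessian, and the score covariance are

$$L(g,a)=\int\frac{g-h_a}{h_a^2}\psi,\qquad J(g,a)=\int\frac{h_a-2g}{h_a^3}\psi\psi^\top,\qquad I(g,a)=\int\frac{g^2}{h_a^4}\psi\psi^\top .$$

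The analysis in [9] invokes White's conditions for consistency and asymptotic normality without listing them. We need only the following ones.

**Condition W:** The functions $\ell(f_S,\cdot)$ and $\ell(f_T,\cdot)$ have unique maximizers $\tilde a_1$ and $\tilde a_2$ on $A\cap\mathcal C_+$. These are interior points of $A$, and the matrices $J_1=J(f_S,\tilde a_1)$ and $J_2=J(f_T,\tilde a_2)$ are nonsingular.

Thus $L(f_S,\tilde a_1)=L(f_T,\tilde a_2)=0$, and $J_1,J_2$ are negative definite.

### 2.3. Test statistic

The test statistic is $l(R;\hat a_1)-l(R;\hat a_2)$. Its estimation error components are

$$\Delta_i=l(R;\hat a_i)-l(R;\tilde a_i),\qquad i=1,2,$$

written $\hat l_{\mu,i}-\tilde l_{\mu,i}$ in [9]. Put

$$I_1=I(f_S,\tilde a_1),\quad \Sigma=J_2^{-1}I(f_T,\tilde a_2)J_2^{-1},\quad L_*=L(f_S,\tilde a_2),\quad J_*=J(f_S,\tilde a_2).$$

Let $\zeta_k$ and $\rho_k$ be the eigenvalues of $J_1^{-1}I_1$ and $J_*\Sigma$. These are the weights of [9], since cyclic permutation of a matrix product preserves its eigenvalues. With this sign convention, every $\zeta_k$ is negative.

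## 3. ESTIMATION ERROR

Let $\xi_k,\eta_k$, $1\le k\le Q$, be independent standard normal variables. The symbol $\Rightarrow$ denotes convergence in distribution.

**Theorem 1:** In the setting of Section 2, assume Condition W and let $n\to\infty$.

(i) We have

$$2E[\Delta_1\mid S]\Rightarrow\sum_k\zeta_k\xi_k^2,\qquad 2\Delta_1\Rightarrow\sum_k\zeta_k(\xi_k^2-2\xi_k\eta_k).$$

If $R$ is replaced by $S$, the limit of $2\Delta_1$ is $\sum_k|\zeta_k|\xi_k^2$.

(ii) $E\Delta_1\to\frac12\sum_k\zeta_k$.

(iii) The quantity $E|\Delta_2-E[\Delta_2\mid T]|$ stays bounded, and

$$2E[\Delta_2\mid T]=V_n+2\sqrt n\,N_n,\qquad V_n\Rightarrow\sum_k\rho_k\xi_k^2,\qquad N_n\Rightarrow\mathcal N(0,L_*^\top\Sigma L_*).$$

If $L_*\ne0$, the distribution functions of $2\Delta_2$ and of $\sum_k\rho_k\xi_k^2+2\sqrt n\,\mathcal N(0,L_*^\top\Sigma L_*)$ differ by $o(1)$ uniformly, whatever the dependence between the last two terms.

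If $L_*=0$, then $N_n=0$ and $2\Delta_2\Rightarrow G^\top J_*G+2G^\top G'$, where $G\sim\mathcal N(0,\Sigma)$ and $G'\sim\mathcal N(0,I(f_S,\tilde a_2))$ are independent.

(iv) With the deterministic bias vector $\beta_n$ given in (11),

$$\frac1nE\Delta_2=\frac1{2n}\sum_k\rho_k+\frac1nL_*^\top\beta_n+o\Big(\frac1n\Big).$$

Always $\beta_n=o(\sqrt n)$. It is bounded if the splines are continuous and periodic, and it is zero if $f_T=h_{\tilde a_2}$.

Below, $c$ and $C$ are positive constants independent of $n$. We write $Y_n=O_*(r_n)$ if $E|Y_n/r_n|^p$ stays bounded for every finite $p$. By Hölder's inequality, these orders multiply without any independence assumption.

### 3.1. Toeplitz products

Let $\|\cdot\|_1$ be the trace norm and $\operatorname{var}(u)$ the total variation of $u$ on the circle. The first lemma starts from the product identity used by Widom [13]. Related estimates are surveyed in [4].

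**Lemma 1:** If $u$ has bounded variation and $v$ is bounded, then $\|K(uv)-K(u)K(v)\|_1$ is at most $C\operatorname{var}(u)\|v\|_\infty\sqrt n$, and it is $o(\sqrt n)$. It is $O(1)$ if $u$ is a continuous periodic piecewise polynomial.

*Proof.* The difference equals $\sum_{m\notin[1,n]}x_my_m^\top$, where $x_m=(u_{j-m})_{j=1}^n$ and $y_m=(v_{m-k})_{k=1}^n$. Put $\tau_u(d)^2=\sum_{|k|\ge d}|u_k|^2$. For each of the two indices $m$ at distance $d$ from $[1,n]$, we have $|x_m|\le\tau_u(d)$. The sum of $|x_m|^2$ over all distances greater than $n$ is at most $n\tau_u(n)^2$. The same bounds hold for $y_m$ with $\tau_v$. By Cauchy–Schwarz, the trace norm is at most

$$2\sum_{d=1}^n\tau_u(d)\tau_v(d)+n\tau_u(n)\tau_v(n)\le3\sum_{d=1}^n\tau_u(d)\tau_v(d).$$

Here $\tau_v(d)\le\|v\|_\infty$ and $\tau_v(d)\to0$. Integration by parts gives $\tau_u(d)\le C\operatorname{var}(u)d^{-1/2}$. In the last case of the lemma, a second integration gives $\tau_u(d)=O(d^{-3/2})$. ∎

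If $\inf\operatorname{Re}u>0$, we may apply the lemma to $u$ and $v/u$ and multiply by $K(u)^{-1}$. Thus

$$K(u)K(v)\approx K(uv),\qquad K(u)^{-1}K(v)\approx K(v/u), \tag{2}$$

where $\approx$ means equality up to a trace-norm error of the orders given in Lemma 1.

### 3.2. The score

The components of the score are

$$\partial_kl(x;z)=x^\dagger B_k(z)x-\operatorname{tr}[K(h_z)^{-1}K(\psi_k)],\qquad B_k(z)=K(h_z)^{-1}K(\psi_k)K(h_z)^{-1}.$$

By (1), they are holomorphic on the open convex set $\Omega=\{z\in\mathbb C^Q:\inf\operatorname{Re}h_z>0\}$. So is $L(g,z)$. For a sample $X$ from $g\in\{f_S,f_T\}$, define

$$Z_X(z)=n^{-1/2}\,[\nabla l(X;z)-nL(g,z)].$$

**Lemma 2:** Write $Z=Z_X$, and let $a\in\mathcal C_+$.

(a) $\sup_D|\partial^\alpha Z|=O_*(1)$ for every compact $D\subset\Omega$ and every multi-index $\alpha$, including $\alpha=0$.

(b) $EZ(a)\to0$ and $Z(a)\Rightarrow\mathcal N(0,I(g,a))$.

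(c) $E[\partial_jZ_i(a)\,Z_k(a)]\to-2\int g^2\psi_i\psi_j\psi_k/h_a^5$.

*Proof.* Applying (2) from right to left gives

$$B_k(z)K(g)\approx K(g\psi_k/h_z^2),\qquad K(h_z)^{-1}K(\psi_k)\approx K(\psi_k/h_z). \tag{3}$$

Since $\operatorname{tr}K(u)=n\int u$, the mean $EZ(z)$ tends to zero and is uniformly bounded on compact sets.

Let $B$ be Hermitian with $\|B\|\le C$. Diagonalization gives $X^\dagger BX=\sum_j\gamma_je_j$, where the $e_j$ are independent standard exponential variables and the $\gamma_j$ are the eigenvalues of $BK(g)$. The $\gamma_j$ are bounded, so for fixed real $\theta$,

$$\log E\exp\frac{\theta(X^\dagger BX-EX^\dagger BX)}{\sqrt n}=-\sum_j\Big[\log\Big(1-\frac{\theta\gamma_j}{\sqrt n}\Big)+\frac{\theta\gamma_j}{\sqrt n}\Big]=\frac{\theta^2}{2n}\operatorname{tr}[(BK(g))^2]+O(n^{-1/2}). \tag{4}$$

Take $\theta=\pm1$, and split $B_k(z)$ into Hermitian real and imaginary parts. This shows that $Z(z)=O_*(1)$, with bounds uniform on compact sets.

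Now cover $D$ by finitely many polydiscs whose closed doubles lie in $\Omega$. On each of them, Cauchy's formula bounds $\sup|\partial^\alpha Z|$ by a constant times the average of $|Z|$ over the torus of doubled radii. Minkowski's inequality gives (a).

The variance of $X^\dagger BX$ is $\operatorname{tr}[(BK(g))^2]$. Also, by Parseval's identity,

$$n^{-1}\operatorname{tr}[K(u)K(v)]=\sum_{|m|<n}(1-|m|/n)u_mv_{-m}\to\int uv .$$

Polarization and (3) therefore give

$$E[Z_i(z)Z_k(a)]=\frac1n\operatorname{tr}[B_i(z)K(g)B_k(a)K(g)]+o(1)\to\int\frac{g^2\psi_i\psi_k}{h_z^2h_a^2}. \tag{5}$$

Taking $z=a$ and applying (4) to real linear combinations of the $B_k(a)$ proves (b). By (a), the convergence in (5) is locally bounded in $z$. Cauchy's formula and dominated convergence allow us to differentiate it, which proves (c). ∎

### 3.3. Proof of Theorem 1 for compact $A$

Let $X$ be either training vector, with spectral density $f$, estimate $\hat a$ and best approximation $\tilde a$. Put

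$$U=\sqrt n(\hat a-\tilde a),\qquad J=J(f,\tilde a),$$

and let $D\subset\Omega$ be the convex hull of $A$. For any sample $Y$ from $g$, integration along a segment gives

$$l(Y;\hat a)-l(Y;\tilde a)=n[\ell(g,\hat a)-\ell(g,\tilde a)]+U^\top\!\int_0^1Z_Y(\tilde a+tU/\sqrt n)\,dt. \tag{6}$$

Condition W implies $\ell(f,\tilde a)-\ell(f,a)\ge c|a-\tilde a|^2$ on $A$. This follows from Taylor's formula near $\tilde a$, and from compactness elsewhere. When $Y=X$, the left side of (6) is nonnegative. Hence $c|U|^2\le|U|\sup_D|Z_X|$, that is,

$$|U|\le C\sup_D|Z_X|=O_*(1). \tag{7}$$

Together with Lemma 2(a), this controls every moment of each Taylor remainder below. In particular, (6) becomes

$$2[l(Y;\hat a)-l(Y;\tilde a)]=2\sqrt n\,L(g,\tilde a)^\top U+U^\top J(g,\tilde a)U+2U^\top Z_Y(\tilde a)+O_*(n^{-1/2}). \tag{8}$$

Next, the normalized score $n^{-1/2}\nabla l(X;\hat a)=\sqrt nL(f,\hat a)+Z_X(\hat a)$ is $O_*(1)$. It vanishes unless $\hat a$ lies on the boundary of $A$, and the indicator of that event is at most $C|U|^2/n$. The normalized score is therefore $O_*(1/n)$. Expanding it about $\tilde a$ gives

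$$JU+Z_X(\tilde a)+\frac1{\sqrt n}\Big[\sum_jU_j\,\partial_jZ_X(\tilde a)+\frac12\sum_{j,k}U_jU_k\,\partial_j\partial_kL(f,\tilde a)\Big]=O_*(1/n). \tag{9}$$

Consequently,

$$U=-J^{-1}Z_X(\tilde a)+O_*(n^{-1/2})\Rightarrow\mathcal N\big(0,J^{-1}I(f,\tilde a)J^{-1}\big), \tag{10}$$

and all moments converge by (7).

*Parts (i) and (ii).* Take $X=S$ and $Y=R$. The first term on the right of (8) is zero. By Lemma 2(b) and independence, $(Z_S(\tilde a_1),Z_R(\tilde a_1))\Rightarrow(I_1^{1/2}\xi,I_1^{1/2}\eta)$. Thus

$$2\Delta_1\Rightarrow\xi^\top M\xi-2\xi^\top M\eta,\qquad M=I_1^{1/2}J_1^{-1}I_1^{1/2}.$$

Conditioning on $S$ replaces $Z_R(\tilde a_1)$ by its mean, which tends to zero, and so replaces $\eta$ by $0$. Taking $Y=S$ replaces $\eta$ by $\xi$. Orthogonal diagonalization of $M$ gives all three limits in (i). Since $\Delta_1=O_*(1)$, its mean converges too, which gives (ii).

*Part (iii).* Take $X=T$, $Y=R$ and $N_n=L_*^\top U$. Conditioning (8) on $T$ shows that $\Delta_2-E[\Delta_2\mid T]=O_*(1)$ and that $V_n-U^\top J_*U\to0$ in mean. The limits of $N_n$ and $V_n$ follow from (10) by diagonalizing $\Sigma^{1/2}J_*\Sigma^{1/2}$.

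If $L_*\ne0$, divide the two variables being compared by $2\sqrt n$. Both then converge to the same nondegenerate normal law, so their distribution functions converge uniformly to the same limit. If $L_*=0$, the stated limit follows directly from (8), (10) and Lemma 2(b).

*Part (iv).* The expectation of (8) gives

$$E\Delta_2=\tfrac12\operatorname{tr}(J_*\Sigma)+L_*^\top\sqrt n\,EU+o(1).$$

To find $\sqrt n\,EU$, we make the classical bias calculation [2,10]. Multiply (9) by $\sqrt n$ and take expectations. Use (10) and Lemma 2(c) in the first sum. In the second, use $EUU^\top\to\Sigma$ and $\partial_j\partial_kL(f_T,\tilde a_2)=\int\psi\,\psi_j\psi_k(6f_T-2h)/h^4$, where $h=h_{\tilde a_2}$. The result is $\sqrt n\,EU=\beta_n+o(1)$, with

$$\beta_n=-J_2^{-1}\Big\{m_n+\int\Big[\frac{2f_T^2}{h^5}\,\psi^\top J_2^{-1}\psi+\frac{3f_T-h}{h^4}\,\psi^\top\Sigma\psi\Big]\psi\Big\}. \tag{11}$$

Here $m_n=E\nabla l(T;\tilde a_2)$ has entries $\operatorname{tr}[B_k(\tilde a_2)K(f_T-h)]$. By (3) and Lemma 1, $m_n=o(\sqrt n)$, and $m_n=O(1)$ for continuous periodic splines. If $f_T=h$, then $m_n=0$ and $\Sigma=-J_2^{-1}$, so $\beta_n=0$. ∎

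## 4. THE FULL CONE OF COEFFICIENTS

The proof is now complete in White's compact setting. The sieve as defined in [9], however, contains splines that vanish on whole intervals. Their covariance matrices are nearly singular, so even a rare estimate of this kind could affect the means. We exclude this by a bracketing argument of the type used in [15].

Write $K_a=K(h_a)$ and $W(a)=\|K_a\|+\|K_a^{-1}\|$. Note that $W\ge2$.

**Proposition 1:** Let $X$ be a sample from a continuous positive $f$, and let $\hat a$ maximize $l(X;\cdot)$ over $\mathcal C$. There is a compact $A_0\subset\mathcal C_+$ such that $E[W(\hat a);\,\hat a\notin A_0]=O(e^{-cn})$.

*Proof. Rounding.* For $a\in\mathcal C$, in the order of Hermitian matrices,

$$e^{-Cn}|a|_\infty\le K_a\le C|a|_\infty,\qquad\text{and}\qquad \operatorname{tr}K_a\ge cn|a|_\infty. \tag{12}$$

Only the first inequality, a Turán-type bound, needs proof. Each $\psi_k$ is at least $c$ on some interval $\Gamma$, of length $2\delta$ say. Interpolate a polynomial $q$ of degree less than $n$ at the points $e^{2\pi i(t+j\delta/n)}$, $0\le j<n$. On the unit circle, the Lagrange basis polynomials are bounded by

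$$\frac{(n/2\delta)^{n-1}}{j!\,(n-1-j)!}\le(e/\delta)^n.$$

Averaging over $t$ in the left half of $\Gamma$ gives $\max_{|z|=1}|q(z)|^2\le e^{Cn}\int_\Gamma|q(e^{2\pi i\lambda})|^2d\lambda$. Hence $K(\psi_k)\ge e^{-Cn}$, as required.

Let $r$ be the integer with $2^{r-1}<|a|_\infty\le2^r$. Round each $\max(a_k,2^{r-Nn})$ up to an integer power of two, called $b_k$. For a large fixed integer $N$, (12) gives $K_a\le K_b\le3K_a$. For each $r$ there are at most $(Nn+1)^Q$ vectors $b$.

*The contribution of one $b$.* Let $p$ be the probability density of $X$, and $p_a$ the Gaussian density with covariance $K_a$. If two covariances satisfy $K\le K'\le\gamma K$, the first density is at most $\gamma^n$ times the second. Fix $a_0$ with $f\le h_{a_0}\le Cf$. On the event $F_b$ that $\hat a$ rounds to $b$,

$$p(X)\le C^np_{a_0}(X)\le C^np_{\hat a}(X)\le(3C)^np_b(X).$$

Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $K_b^{-1}K(f)$. By the min–max principle, they are within constant factors of those of $K_b^{-1}$. For $0<s\le\frac12$, Markov's inequality and a Gaussian integral give

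$$\Pr(F_b)\le e^{Csn}E\big[(p_b/p)^s(X)\big]=\exp\Big(Csn-\sum_j\phi(w_j)\Big),$$

where $\phi(w)=\log(1-s+sw)-s\log w\ge0$. Until $s$ is chosen, the constants do not depend on it.

On $F_b$ we have $W(\hat a)\le C(2^r+w_1)$. Also $w_1e^{-\phi(w_1)}\le w_1^s/s$, and $w_1\le e^{Cn}2^{-r}$ by (12). Therefore

$$E[W(\hat a);F_b]\le Cs^{-1}2^{|r|}e^{C_0sn-\Phi_b},\qquad \Phi_b=\sum_{j\ge2}\phi(w_j). \tag{13}$$

We use two lower bounds:

$$\phi(w)\ge s(|\log w|-2),\qquad \phi(w)\ge\tfrac14\min(sw,1)-s. \tag{14}$$

The first follows from concavity in $s$, which gives $\phi(w)\ge2s\log\cosh(\frac12\log w)$. For $1\le w\le1/s$, the second follows from $\log(1+s(w-1))\ge s(w-1)/2$ and $\log w\le w/4+1/2$. It extends to all $w$ because $\phi$ is nonnegative and increases on $[1,\infty)$.

*Very large or very small coefficients.* By (12), at least $cn$ eigenvalues of $K_b$ lie in $[c2^r,C2^r]$. The first bound in (14) therefore gives an $r_0$, independent of $s$, such that

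$$\Phi_b-C_0sn\ge csn|r|\qquad\text{for }|r|>r_0\text{ and large }n. \tag{15}$$

*Splines that nearly vanish.* Put $A_0=\{a\in\mathcal C:|a|_\infty\le2^{r_0},\ \inf h_a\ge s\}$. Suppose that $a\notin A_0$ and $|r|\le r_0$. Then $\inf h_a<s$, so $\inf h_b<3s$ for large $n$. These functions $h_b$ are uniformly Lipschitz on each knot interval, so $\int(h_b+s)^{-1}\ge c\log(1/s)$. The second bound in (14), followed by (2) with $u=h_b+s$ and $v=1$, gives

$$\Phi_b\ge cs\operatorname{tr}[K(h_b+s)^{-1}]-sn-1\ge sn\,(c\log(1/s)-1)-C_s\sqrt n,$$

where $C_s$ depends on $s$ but not on $b$ or $n$. Fix $s$ so small that $\Phi_b-C_0sn\ge sn$ for large $n$. Summing (13) over these $b$ and those in (15) proves the proposition. ∎

*Proof of Theorem 1 for $A=\mathcal C$.* Enlarge $A_0$ within $\mathcal C_+$ so that it serves both training vectors and contains neighborhoods of $\tilde a_1$ and $\tilde a_2$. Condition W then holds for $A_0$. Let $\hat a_i'$ be a measurable maximizer over $A_0$, chosen equal to $\hat a_i$ whenever $\hat a_i\in A_0$.

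For fixed $a$, we have $E|l(R;a)|\le CnW(a)$, and $W$ is uniformly bounded on $A_0$. Independence and Proposition 1 give

$$E|l(R;\hat a_i)-l(R;\hat a_i')|=O(ne^{-cn}),\qquad \Pr(\hat a_i\ne\hat a_i')\to0.$$

Every conclusion of Section 3.3 therefore passes from $\hat a_i'$ to $\hat a_i$. ∎

## 5. COMPARISON WITH THE PRINTED STATEMENT

Part (i) of [9] assigns the law $\sum_k\zeta_k\xi_k^2$ to $2\Delta_1$. That law has variance $2\sum_k\zeta_k^2$. For an independent test vector, the actual limit has variance $6\sum_k\zeta_k^2$. The printed assertion is therefore false under either sign convention. What it omits is the cross term in (8). Theorem 1(i) proves two readings in which a law with $Q$ chi-square terms is correct: the conditional mean, and evaluation on the training vector with weights $|\zeta_k|$.

Part (ii) is proved as printed, as a limit.

Part (iii) is proved as printed when $L_*\ne0$, and for the conditional mean in all cases. When $L_*=0$, the term $2G^\top G'$ cannot be dropped from the unconditional limit. It is uncorrelated with $G^\top J_*G$ and has positive variance.

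Part (iv) of [9] reads $n^{-1}E\Delta_2\sim n^{-1}\sum_k\rho_k$. If this means only that the difference tends to zero, it follows from Theorem 1(iv). As an asymptotic equivalence it is false. Take $Q=1$, $\psi=1$, $A=\mathcal C$, $f_T=1$ and $f_S=2$, so that $\rho_1=-3$. Then $n\hat a_2=|T|^2$ has the gamma distribution with shape $n$, and

$$E\Delta_2=2n\,(1-E\hat a_2^{-1})-nE\log\hat a_2=-\frac{2n}{n-1}+\frac12+o(1)\to-\frac32=\frac{\rho_1}{2}.$$

## 6. SUMMARY

For a fixed spline sieve satisfying Condition W, we obtained the asymptotic laws and means of both estimation error components, correcting the statement in [9] where necessary. Cauchy's formula bounds the score uniformly, inequality (7) transfers that bound to the estimate, and the expansions (8) and (9) give all four parts. A separate tail estimate extends the result from compact coefficient sets to the whole cone. Nothing is asserted for a mesh that shrinks with $n$.
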